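# Sorted, random and adversarial insertion in the unbalanced Hitchcock transportation problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brenner's algorithm for the Hitchcock transportation problem inserts the sources in order of nonincreasing supply. We ask whether a random order would do as well. For $n$ sources, $2\le k\le n$ sinks and costs without ties, we determine the worst-case number of shortest path augmentations needed to keep the flow optimum, up to a factor $2^{O(k)}$. It is $n$ for the sorted order, $(n/k)^{k/2}$ in expectation for a uniformly random order, and $(n/k)^{\lceil k/2\rceil}$ for the worst order. In random order, the worst-case expected number of changes to edge flows is $\Theta(n^{3/2})$ for $k=3$ and $\Theta(n^2)$ for every fixed $k\ge4$.

*Keywords:* Hitchcock transportation problem; Successive shortest paths; Random order

## 1. Introduction

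In the Hitchcock transportation problem, the supplies of $n$ sources have to be shipped at minimum cost to $k$ sinks. For instances with $n\gg k$, which arise in VLSI placement, Brenner [2] inserts the sources one at a time and restores optimality after each insertion. He first sorts them by nonincreasing supply. A new source is then too small to displace more than one whole source from any sink, so the optimum hardly moves.

What is this sorting step worth? Many incremental algorithms work well in random order, so one may hope that shuffling the sources is enough. We show that it is not, already for three sinks, and we determine by how much it fails.

We assume costs without ties and count the augmentations of the successive shortest path algorithm. For $n\ge k\ge2$, the worst case over all instances is as follows, up to a factor $2^{O(k)}$.

| Order of the sources | Total number of augmentations |
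|---|---|
| nonincreasing supply | $n$ |
| uniformly random (expectation) | $(n/k)^{k/2}$ |
| worst possible | $(n/k)^{\lceil k/2\rceil}$ |

Thus, for fixed $k$, shuffling saves exactly a factor of order $\sqrt n$ against the worst order if $k$ is odd, and only a constant factor if $k$ is even. The last bound is attained by reversing Brenner's order.

We also count the edges on which consecutive optima differ. This is a lower bound for every method that maintains the optimum explicitly. For fixed $k$, the total is $O(n)$ in sorted order. In random order its worst-case expectation is $\Theta(n^{3/2})$ for $k=3$ and $\Theta(n^2)$ for $k\ge4$.

Section 2 fixes the notation and Section 3 reviews related work. Section 4 contains the proofs.

## 2. Transportation problems and insertion orders

An *instance* consists of a set $X$ of sources with supplies $b(x)>0$, a set $Y$ of sinks with demands $d(y)>0$, and real costs $c(x,y)$, where $\sum_x b(x)\le\sum_y d(y)$. Throughout, $|X|\le n$, $|Y|\le k$ and $n\ge k\ge2$. A flow may deliver at most $d(y)$ to $y$. If it delivers exactly $d(y)$, then $y$ is *full*. A source is *split* if it ships to more than one sink.

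Given an order $x_1,x_2,\dots$ of $X$, let $S_i:=\{x_1,\dots,x_i\}$. For $0\le\lambda\le b(x_i)$, let $\Phi_i(\lambda)$ be the minimum cost of shipping the supplies of $S_{i-1}$ and $\lambda$ units from $x_i$. This function is convex and piecewise linear. Let $\nu_i$ be its number of linear pieces, and let $\nu:=\sum_i\nu_i$.

We add a dummy source $x_0$ that covers all unused demand at cost zero. The costs are *generic*, or without ties, if no cycle of the resulting complete bipartite graph has alternating cost sum zero. Then every optimum is unique and its support is a forest, since a cycle in the support would allow an improvement. In particular, at most $k-1$ sources are split. We write $f_i$ for the optimum after insertion $i$, and $f_0$ for the flow before the first insertion.

For generic costs, the optimum is affine in $\lambda$ on each piece of $\Phi_i$. In the interior of the piece, its support is a fixed forest $F$. The flow changes only along the path from $x_i$ to $x_0$ in $F$. It increases on the edges traversed from a source to a sink and decreases on the others. This path is the unique shortest path in the residual graph, and its cost is the slope of the piece. So the pieces are exactly the *augmentations* of the successive shortest path algorithm, and consecutive augmentations of one insertion use different paths.

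An arbitrarily small perturbation makes the costs generic. A sufficiently small one decreases no $\nu_i$, in any order, because it changes each $\Phi_i$ uniformly little. Hence we may assume generic costs in upper bounds on $\nu_i$ and ignore ties in lower bounds.

Our model has the same worst cases as that of [2], where costs are nonnegative and total supply equals total demand. Adding a constant to all costs $c(x,y)$ with $x\in X$ changes no optimum. Moreover, no augmentation reduces the load of a sink, so each demand can be lowered to its final load. Sinks that stay empty are deleted.

Finally, we recall LP duality. Given *prices* $p:Y\to\mathbb R_{\ge0}$, a source $x$ *pays* $c(x,y)+p(y)$ at $y$. The edge $(x,y)$ is *tight* if $y$ minimizes this amount. We say that $p$ *certifies* a flow if all sources in $X$ use only tight edges and all sinks of positive price are full. Such a flow is optimum, and every other optimum also uses only tight edges. If the same $p$ certifies flows for two values of $\lambda$, then $\Phi_i$ is linear between them, with slope $\min_y(c(x_i,y)+p(y))$.

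## 3. Previous results

Tokuyama and Nakano [11] solve the problem in time $O(nk^2\log^2n)$, and Brenner [2] in time $O(nk^2(\log n+k\log k))$. Brenner handles each sorted insertion by one minimum cost flow computation on $O(k)$ nodes. Our bound for the sorted order is a consequence of his reduction. He does not analyze other orders.

Zadeh [13] showed that successive shortest paths can need exponentially many augmentations; see also Disser and Skutella [5]. In these networks, each additional pair of nodes doubles the count. Our lower bounds use the same idea of nested pairs. Here, however, each pair must contribute a factor of order $n/k$, and it must do so when only a random subset of the sources is present.

For fixed $k$, the dual feasible bases form a triangulation of a product of two simplices (see [9]). Counting them gives $\nu_i=O(n^{k-1})$ and $\nu=O(n^k)$. Much better bounds hold under additional assumptions. Brunsch et al. [3] prove a polynomial bound for randomly perturbed costs. Gouvine [7] obtains $O(nk)$ augmentations for points on a line inserted from left to right.

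For bipartite matching without costs or weights, $O(\log^2n)$ amortized changes per insertion suffice in any order [1]. For perfect matchings built in random order, $O(\log n)$ suffice [4]. We know of no earlier bounds for random insertion with arbitrary supplies and costs.

Three familiar ideas enter our upper bounds. Lemma 1 is a relative of the monotonicity of distances under shortest path augmentations [6]. Lemma 3 uses backwards analysis [10], and it is modeled on the proof that monotone Boolean functions have total influence $O(\sqrt n)$ (see [8]).

## 4. Our analysis

In Sections 4.1 and 4.2 the costs are generic. An *interval* is a sequence of consecutive augmentations.

### 4.1. The two ends of an augmenting path

**Lemma 1.** *Suppose that a tree $K$ is contained in the forests of all augmentations of an interval.*

(i) *If the interval lies within insertion $i$ and $x_i\in K$, then the flow never decreases on edges from a source in $K$ to a sink outside $K$. It never increases on edges from a source outside $K$ to a sink in $K$.*

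(ii) *If $x_0\in K$, the same holds with "decreases" and "increases" exchanged. Here the interval may span several insertions.*

**Proof.** In a forest, the intersection of a path and a subtree is connected. So every augmenting path meets $K$ in an initial segment in case (i), and in a final segment in case (ii). Hence it never enters $K$ in case (i) and never leaves $K$ in case (ii). □

For an augmentation of insertion $i$, let $A_j$ be the subtree of its forest spanned by the vertices at most $j$ edges away from $x_i$. Define $B_j$ in the same way for $x_0$. The $j$-th *layer* of $x_i$ or $x_0$ consists of the vertices at distance exactly $j$ from it. Even layers consist of sources and odd layers of sinks.

**Lemma 2.** *Let $r,s\in\{0,2\}$ and $g:=\lfloor(2k-r-s)/4\rfloor$. An interval within one insertion on which $A_r$ and $B_s$ are constant has at most $2^{O(k)}(n/k)^g$ augmentations.*

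**Proof.** Consider an augmentation whose path has $2\ell$ edges. We have $\ell\le k$. Put $J:=\max\{0,\ell-(r+s)/2\}$. For $j=1,\dots,J$, let $\delta_j$ be the size of layer $r+j$ of $x_i$ minus the size of layer $s+j$ of $x_0$. We call $(\delta_1,\dots,\delta_J)$ the *profile* of the augmentation.

*Claim:* Different augmentations of the interval have different profiles.

*Proof of the claim:* Suppose that two augmentations have the same profile, and let $I$ be the interval from the first to the second. We show by induction on $j\le J$ that $A_{r+j}$ and $B_{s+j}$ are constant on $I$. For $j=0$ this is the hypothesis.

For the step, apply Lemma 1 to $A_{r+j-1}$ and to $B_{s+j-1}$. Forest edges leave these trees only from their outermost layers. For odd $j$ these layers consist of sources, so $A_{r+j}$ can only grow and $B_{s+j}$ can only shrink. For even $j$ it is the other way round. In both cases, every change of either tree moves the difference of the layer sizes in the same direction. This difference is $\delta_j$ at both ends of $I$, so neither tree changes.

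Since $r+s+2J\ge2\ell$, the union of $A_{r+J}$ and $B_{s+J}$ contains the path of the first augmentation. Hence all augmentations in $I$ use this path, and $|I|=1$. This proves the claim.

It remains to count profiles. For distinct $j,j'\in\{1,\dots,J\}$, we have $(r+j)+(s+j')<2\ell$, so layer $r+j$ of $x_i$ is disjoint from layer $s+j'$ of $x_0$. Therefore
$$\sum_{j\text{ odd}}|\delta_j|\le k\qquad\text{and}\qquad\sum_{j\text{ even}}|\delta_j|\le n.$$
We have $J\le k$, and there are at most $g$ even indices. So the number of profiles is at most
$$\sum_{J=0}^k2^J\binom{2k}{k}\binom{n+g}{g}\le 2\cdot8^k\,\frac{(2n)^g}{g!}.$$
The lemma follows from $k^g/g!\le e^k$. □

### 4.2. Departures in random order

Call insertion $i$ *simple* if $x_i$ is not split in $f_i$, say with sink $y$. By Lemma 1(i) with $K=\{x_i\}$, the tree $A_1$ then consists of the edge $(x_i,y)$ throughout the insertion. By Lemma 1(i) with $K=A_1$, no other source increases its flow to $y$. A source in $X$ *departs* in this insertion if it ships to $y$ in $f_{i-1}$ but not in $f_i$. Let $D$ be the total number of departures in simple insertions.

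We need a standard sampling bound. If $\mathcal C$ is a family of subsets of $X$ of VC-dimension at most $k$, and $R$ is a uniformly random $i$-element subset of $X$, then
$$\mathbb E\max_{C\in\mathcal C}\left|\frac{|C\cap R|}{i}-\frac{|C|}{|X|}\right|=O\!\left(\sqrt{k/i}\right).\tag{1}$$
For $i$ independent uniform draws, this is [12, Theorem 8.3.23]. To obtain (1), complete the set of drawn elements at random to a set $R$ of size $i$. Given $R$, each draw is uniform on $R$, so Jensen's inequality applies.

**Lemma 3.** *In a uniformly random order, $\mathbb E[D]=O((kn)^{3/2})$.*

**Proof.** We may assume $|X|=n$. Fix a sink $y$, and let $D_y$ count the departures from $y$. For $S\subseteq X$, let $N(S)$ be the number of sources in $S$ that ship to $y$ in the optimum for $S$.

For $S\ne X$, let $p_S(y')$ be the cost of a shortest path from the sink $y'$ to $x_0$ in the residual graph of this optimum. It is finite because some sink is not full. Let $C(S)$ be the set of all $x\in X$, inserted or not, for which $y$ is the unique minimizer of $c(x,y')+p_S(y')$.

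Let $E_i$ be the event that $x_i$ ships only to $y$ in $f_i$. We use two implications.

(a) $E_i$ implies $x_i\in C(S_{i-1})$. Indeed, the first augmenting path of insertion $i$ then starts with $(x_i,y)$, and it is the unique shortest path.

(b) For $i<n$, $x_i\in C(S_i)$ implies $E_i$. Indeed, if $x_i$ ships to $y'$, the residual graph contains the walk $y',x_i,y$. Hence $c(x_i,y')+p_{S_i}(y')\le c(x_i,y)+p_{S_i}(y)$, which forces $y'=y$.

If $E_i$ occurs, exactly $1+N(S_{i-1})-N(S_i)$ sources depart. We apply (a) to the term $N(S_{i-1})$ and (b) to the term $N(S_i)$. Since $N\ge0$ and $N(\emptyset)=0$, this gives
$$D_y\le n+\sum_{i=1}^{n-1}N(S_i)\Big(\mathbf 1[x_{i+1}\in C(S_i)]-\mathbf 1[x_i\in C(S_i)]\Big).$$
Given the set $S_i$, the source $x_i$ is uniform in $S_i$ and $x_{i+1}$ is uniform in $X\setminus S_i$. So the expectation of the $i$-th summand is at most
$$n\cdot\mathbb E\left|\frac{|C(S_i)\setminus S_i|}{n-i}-\frac{|C(S_i)\cap S_i|}{i}\right|.\tag{2}$$

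Represent each source $x$ by the point $(c(x,y)-c(x,y'))_{y'\ne y}$. Every set $C(S)$ is cut out by a translate of the open negative orthant. These sets have VC-dimension at most $k-1$. Applying (1) to $S_i$ and to $X\setminus S_i$, we bound (2) by $O\big(n\sqrt{k/i}+n\sqrt{k/(n-i)}\big)$. Summing over $i$ and $y$ proves the lemma. □

### 4.3. A nested instance

Let $h:=\lfloor k/2\rfloor$, let $m\ge4$ be an integer, and put $\varepsilon:=1/(4m)$. For $j=1,\dots,h$, *level* $j$ consists of two sinks $u_j,v_j$ and $m$ sources of supply $\varepsilon^j$. These sources have the *positions* $\varepsilon^j,2\varepsilon^j,\dots,m\varepsilon^j$.

- A source of level $j$ with position $\theta$ has cost $-\theta$ to $u_j$ and cost $\theta$ to $v_j$.
- If $j<h$, it also has a *type*, which is $u_{j+1}$ or $v_{j+1}$. Its cost to its type is $-1$.
- For $j<h$, the sinks $u_{j+1}$ and $v_{j+1}$ each have demand $\varepsilon^j$.

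The types will be chosen later. In all our constructions, unspecified costs are so large that their edges are never tight.

Suppose that some subset of the sources is present. Let $\gamma_h$ be the number of present sources of level $h$. For $j<h$, list the present sources of level $j$ by position, and let $\gamma_j$ be the number of neighboring pairs with different types.

**Lemma 4.** *For each $j$ there is a set $T_j\subseteq(0,m\varepsilon^j]$ of size $\gamma_j\cdots\gamma_h$ with the following property. For $\tau\in T_j$ and $\mu\ge\tau$, the prices $p(u_j)=\mu+\tau$ and $p(v_j)=\mu-\tau$ can be extended to the levels $>j$ by prices of at least $\mu$, such that there are two flows which*

(i) *ship the present sources of the levels $\ge j$ along tight edges,*

(ii) *fill all sinks of the levels $>j$, and*

(iii) *deliver different amounts to $u_j$.*

**Proof.** A source of level $j$ with position $\theta$ pays $\mu-|\tau-\theta|$ at the better of $u_j$ and $v_j$. This is $u_j$ if $\theta>\tau$, and $v_j$ if $\theta<\tau$. For $j=h$, let $T_h$ be the set of present positions. The source with position $\tau$ can use either sink, which gives the two flows.

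Now let $j<h$. Choose neighbors $z,z'$ of different types, with positions $\theta_0-\eta$ and $\theta_0+\eta$, and choose $\tau'\in T_{j+1}$. We have $\varepsilon^j/2\le\eta\le1/4$ and $0<\tau'\le\varepsilon^j/4$. Put $\tau:=\theta_0+\tau'$ if $z'$ has type $u_{j+1}$, and $\tau:=\theta_0-\tau'$ otherwise. Then $\tau$ lies strictly between the two positions, and different choices give different values. Let $T_j$ consist of these values.

The member of the pair with type $u_{j+1}$ has distance $\eta-\tau'$ from $\tau$. The other member has distance $\eta+\tau'$. Every further present source of level $j$ has distance at least $\eta+\varepsilon^j-\tau'>\eta+\tau'$.

Apply the induction hypothesis with $\tau'$ and $\mu':=\mu+1-\eta$. All resulting prices are at least $\mu$. A source of level $j$ pays $\mu-(\eta-\tau')$ at its type if this is $u_{j+1}$, and $\mu-(\eta+\tau')$ if it is $v_{j+1}$. So every source of level $j$ has a tight edge to the better of $u_j$ and $v_j$. In addition, $z$ and $z'$ have tight edges to their types.

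The two inductive flows deliver at most $\varepsilon^j/4$ to each of $u_{j+1}$ and $v_{j+1}$. They deliver the same total to these two sinks, so they differ at both. Extend each flow as follows. The sources $z$ and $z'$ fill their types and send the rest to $v_j$ and $u_j$, respectively. All other present sources of level $j$ use the better of $u_j$ and $v_j$. The amounts that $z'$ sends to $u_j$ differ, which proves (iii). □

We complete the instance by a level $0$, whose sources have supply $1$.

*Even $k$.* Level $0$ is a single source with cost $0$ to $u_1$. We set $d(u_1):=1$ and $d(v_1):=2$. The insertion of this source is called *good*.

*Odd $k$.* We add a sink $w$ of demand $4m+1$ and set $d(u_1):=d(v_1):=m+\frac12$. Level $0$ has $4m$ sources with *ranks* $1,\dots,4m$, each of type $u_1$ or $v_1$. Such a source has cost $0$ to its type, and its cost to $w$ is its rank.

Consider the insertion of a source of level $0$ when at least $2m+1$ others are present. Let $\rho$ be the $(2m+1)$-th largest present rank. The insertion is *good* if

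- the $2m$ present sources of larger rank include exactly $m$ of each type,
- the source of rank $\rho$ has type $v_1$, and
- the new source has type $u_1$ and rank greater than $\rho$.

**Lemma 5.** *If insertion $i$ is good, then $\nu_i\ge\gamma_1\cdots\gamma_h$, where the $\gamma_j$ refer to $S_{i-1}$.*

**Proof.** Let $\tau\in T_1$, so $0<\tau\le1/4$. Let $q,q'\le1/4$ be the amounts that one of the flows of Lemma 4 delivers to $u_1$ and $v_1$.

For even $k$, take $\mu:=\tau$. Then $p(v_1)=0$ and $p(u_1)=2\tau$. We fill $u_1$ with $\lambda=1-q$ units from $x_i$.

For odd $k$, take $\mu:=\rho+\tau$ and $p(w):=0$. Then $p(v_1)=\rho$ and $p(u_1)=\rho+2\tau<\rho+1$. Present sources of rank greater than $\rho$ go to their types, and those of smaller rank go to $w$. The source of rank $\rho$ sends $\frac12-q'$ to $v_1$ and the rest to $w$. We fill $u_1$ with $\lambda=\frac12-q$ units from $x_i$.

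In both cases the prices certify the flow. The two flows of Lemma 4 give two values of $\lambda$ in $[0,1]$. Hence $\Phi_i$ has a piece of slope $p(u_1)$, and these slopes are distinct for distinct $\tau$. □

### 4.4. The main results

We write $U\asymp V$ if $2^{-Ck}V\le U\le2^{Ck}V$ for an absolute constant $C$.

**Theorem 6.** *Let $n\ge k\ge2$, and take maxima over all instances with at most $n$ sources and at most $k$ sinks.*

(i) *Over all orders, $\max\nu_i\asymp(n/k)^{\lfloor k/2\rfloor}$.*

(ii) *Over orders of nonincreasing supply, $\max\nu\asymp n$.*

(iii) *Over all orders, and also over orders of nondecreasing supply, $\max\nu\asymp(n/k)^{\lceil k/2\rceil}$.*

(iv) *For a uniformly random order, $\max\mathbb E[\nu]\asymp(n/k)^{k/2}$.*

**Proof.** *Upper bounds.* Part (i) is Lemma 2 with $r=s=0$.

For (ii), we use Brenner's reduction. For each sink $y$, merge all unsplit sources that ship to $y$ in $f_{i-1}$ into one source with their total supply. Its cost to $y'$ is the minimum of $c(x,y')-c(x,y)$ over the merged sources $x$. This creates no negative residual cycle.

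In both instances, $\Phi_i(\lambda)-\Phi_i(0)$ is the cost of a cheapest residual flow of value $\lambda$ from $x_i$ to $x_0$. This flow can be chosen acyclic, so at most $\lambda\le b(x_i)$ units leave any sink. Hence the supplies of the unsplit sources never restrict it, and only the cheapest move from $y$ to $y'$ matters. Thus the merged instance has the same $\nu_i$. It has at most $2k$ sources, so (i) gives $\nu_i\le2^{O(k)}$.

For (iii), apply Lemma 1(ii) twice. Over the whole run, $B_1$ only shrinks, so it changes at most $k$ times. While $B_1$ is constant, $B_2$ only grows, so it changes at most $n$ times. Cut the run wherever $B_2$ changes or a new insertion begins. This gives $O(kn)$ intervals. Lemma 2 applies to each with $r=0$, $s=2$ and $g=\lceil k/2\rceil-1$, which proves (iii).

Part (iv) follows from (iii) if $k$ is even, so let $k$ be odd. Given the set $S_i$, the source $x_i$ is split in $f_i$ with probability at most $(k-1)/i$. So we expect at most $k(1+\ln n)$ insertions that are not simple. By (i), their expected contribution is at most $2^{O(k)}(n/k)^{k/2}$.

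Within a simple insertion, $A_2$ only shrinks. Each change is caused by a departure or, at most once, by the loss of $x_0$. Refine the intervals from (iii) at these changes. The simple insertions then consist of $O(kn)+D$ intervals. Lemma 2 applies to each with $r=s=2$ and $g=(k-3)/2$. Together with Lemma 3, this proves (iv).

*Lower bounds.* In (ii), each insertion contributes at least one piece. The other bounds are trivial for $n<12k$. Otherwise, use the instance of Section 4.3 with $m:=\lfloor n/(3k)\rfloor$. It has at most $(h+4)m\le n$ sources.

For (i) and (iii), let the types alternate within each level. Insert the levels in the order $h,h-1,\dots,0$, which is an order of nondecreasing supply. When level $0$ begins, we have $\gamma_1\cdots\gamma_h=m(m-1)^{h-1}$. For even $k$, Lemma 5 finishes the proof. For odd $k$, give the even ranks the type $u_1$ and insert level $0$ by increasing rank. The insertions of the ranks $2m+2,2m+4,\dots,4m$ are good. So $\nu\ge m^2(m-1)^{h-1}$.

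For (iv), choose all types independently and uniformly. It suffices to bound the expectation over both the types and the order, since some fixed choice of types does at least as well.

Generate the order by independent uniform arrival times in $[0,1]$. Let $G$ be the event that, by time $\frac12$, at least half of each level $j\ge1$ and at most half of level $0$ have arrived. Then $\Pr[G]\ge2^{-h-1}$. Fix arrival times in $G$. At any moment after time $\frac12$, the expectation of $\gamma_1\cdots\gamma_h$ over the types is at least
$$\frac m2\left(\frac{m/2-1}{2}\right)^{h-1}\ge\left(\frac m8\right)^h.$$
For even $k$, the good insertion comes after time $\frac12$, and we are done.

For odd $k$, consider the $a$-th arrival of level $0$, where $2m+2\le a\le4m$. In the event $G$ it comes after time $\frac12$. The relative order within level $0$ is independent of $G$. So, given $G$, the new rank exceeds $\rho$ with probability $(2m+1)/a>\frac12$. Given the order, the conditions on the types of level $0$ hold with probability
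$$\frac14\binom{2m}{m}4^{-m}\ge\frac1{8\sqrt m}.$$
These types are independent of those of the other levels. Lemma 5 now yields
$$\mathbb E[\nu]\ge2^{-h-1}\cdot\frac{2m-1}{16\sqrt m}\left(\frac m8\right)^h\ge2^{-O(k)}(n/k)^{k/2}.\qquad\square$$

Successive augmentations may undo each other, so we finally compare only the flows $f_i$. For generic costs, let $\chi$ be the number of pairs $(i,e)$ with $e\in X\times Y$ and $f_i(e)\ne f_{i-1}(e)$. An augmentation changes at most $2k$ edges, so $\chi\le2k\nu$. In particular, $\chi=O(n)$ in sorted order for fixed $k$.

**Theorem 7.** *Fix $k\ge3$. For a uniformly random order, the maximum of $\mathbb E[\chi]$ over all generic instances with at most $n$ sources and at most $k$ sinks is $\Theta(n^{3/2})$ if $k=3$, and $\Theta(n^2)$ if $k\ge4$.*

**Proof.** The upper bound for $k=3$ follows from Theorem 6(iv). Each $f_i$ uses at most $n+k$ edges, which gives the upper bound for $k\ge4$. For the lower bounds, we exhibit changes that occur for every choice of optima. They survive a sufficiently small generic perturbation.

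*Case 1: $k=3$.* Use the instance of Section 4.3. Put $p(w):=0$. Let the price of each of $u_1,v_1$ be the $(m+1)$-th largest present rank of that type, or $0$ if there is none.

Just before and just after a good insertion, these two prices differ by at least $1$. So the sources of level $1$, whose total supply is at most $\frac14$, have tight edges only to the cheaper of the two sinks. The prices certify the following flow. Each of the two sinks receives its $m$ sources of largest rank, and the cheaper one also receives level $1$. Each is then filled by the next source of its type, if there is one. Everything else goes to $w$.

A good insertion changes the cheaper sink from $u_1$ to $v_1$. Hence it moves all $\gamma_1$ present sources of level $1$. The calculation for Theorem 6(iv) gives $\mathbb E[\chi]=\Omega(n^{3/2})$.

*Case 2: $k\ge4$.* Let $m:=\lfloor n/5\rfloor\ge2$. Take four sinks $t,w,u,v$ with demands $m+\frac12$, $4m+1$, $\frac18$ and $\frac18$. There are $m$ *light* sources with supply $1/(8m)$ and cost $0$ to $u$ and $v$. There are $4m$ *heavy* sources with supply $1$, ranks $1,\dots,4m$, and independent uniform types in $\{u,v\}$. A heavy source of rank $\rho$ has cost $0$ to $t$, cost $2\rho$ to $w$, and cost $\rho-4m$ to its type.

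Suppose that more than $m$ heavy sources are present and that both types occur among them. Let $z$ be the one with the $(m+1)$-th largest rank $\rho_0$. For $y\in\{u,v\}$, let $\Delta_y$ be the distance from $\rho_0$ to the nearest present rank of type $y$. Put
$$p(w):=0,\qquad p(t):=2\rho_0,\qquad p(y):=4m+\rho_0-\Delta_y.$$
A present heavy source of rank $\rho$ and type $y$ pays $\rho+\rho_0-|\rho-\rho_0|$ at the better of $t$ and $w$, and it pays $\rho+\rho_0-\Delta_y$ at $y$. So the first edge is always tight, and the second is tight for a nearest source of type $y$. A light source has a tight edge only to the sink in $\{u,v\}$ that is not the type of $z$.

These prices certify the following flow. The light sources use their tight edges, and a nearest source of each type fills that type. The source $z$ also fills $t$, which takes between $\frac12$ and $\frac58$ units. All remaining supply goes to $t$ for ranks above $\rho_0$ and to $w$ otherwise. Consequently, all present light sources move whenever the type of $z$ changes.

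With probability at least $\frac14$, at least half of the light sources and at most half of the heavy sources arrive by time $\frac12$. Condition on this event, and consider one of the last $2m$ heavy arrivals. With probability at least $\frac14$, its rank is among the $m+1$ largest so far, and then a different source takes the role of $z$. Given such an order, with probability at least $\frac12-2^{1-2m}\ge\frac14$, both types were already present and the type of $z$ changes. At least $m/2$ light sources then move. Hence $\mathbb E[\chi]=\Omega(n^2)$ for some choice of types. □

These lower bounds concern methods that pass through the intermediate optima. They do not bound the time needed to compute the final flow alone. We have not determined the factors $2^{O(k)}$ in Theorem 6, which matter when $n$ is close to $k$.
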